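# Observing a Tumbling Triaxial Target using only a Generic Uncalibrated Light Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the rotation and the inertia ratios of a torque-free body (Target) can be recovered from one scalar signal whose dependence on the attitude is unknown. An example is the light curve of a body of unknown shape and reflectance. We assume an inertially fixed viewing geometry, a triaxial Target in non-periodic motion off the separatrix, and a generic sensor function. Generic convex Lambertian bodies qualify at every phase angle below 180° except 90°. Firstly, at zero phase angle, the signal determines the motion, up to unavoidable constant rotations, if and only if the angular momentum is not along the line of sight. Secondly, at non-zero phase angle, Helmholtz reciprocity leads to a threshold. Let $\beta$ be the angle between the momentum axis and the phase-angle bisector, and let $\theta$ be the largest nutation angle. Within the class of all generic reciprocal sensors, the motion is determined if $0<\beta<\theta$, and in general it is not if $\beta=0$ or $\beta>\theta$. Finally, in the determined cases and for Lipschitz sensors, we construct a least-squares observer which needs no initial guess. It converges almost surely from arbitrarily slow, randomly jittered samples with sub-Gaussian noise of known variance, and it predicts the motion over any fixed multiple of the observation time.

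## I. Introduction

A robot which captures a non-cooperative satellite must know how the satellite rotates, and must predict this rotation when measurements stop. Mishra, De Stefano, Giordano and Ott [1] designed an observer for this task, based on a measurement $g=g_lg_tg_r$ of the Target pose $g_t$. The inertia and the offsets $g_l,g_r$ are known in their design. A pose measurement also presupposes that attitude can be inferred from appearance. For debris, none of this knowledge may be available, and for a distant Target the only measurement is often its total brightness. This raises the question of whether the motion is observable when the inertia and the measurement map are both unknown.

For known inertia, velocity observers are available from attitude measurements [2], [3], and from a single vector measurement under an excitation condition [4]. For unknown inertia, the recent method in [5] estimates the normalized inertia tensor from measured attitudes. In all these works the measurement map is given. In [6], the map and the inertia are learned together from images, and the predictions are assessed numerically.

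The inversion of light curves goes back to Russell [7]. Its uniqueness theory concerns mainly the shape of a convex body which is seen under many geometries [8]. For tumbling bodies, the two basic periods are sought in the spectrum of the signal [9]. The rotation is then fitted numerically, with a parametrized shape and scattering law [10] or with a model of the object [11]. We know of no theorem which states when a light curve determines the tumbling of a body of unknown appearance. The difficulty is that the signal is an unknown function on a two-dimensional torus, so that it seems to reveal two frequencies and nothing more.

The paper makes three contributions, all for a fixed viewing geometry.

1. We prove a *midpoint law*. A symmetry of the sensor forces equal readings at certain pairs of points on the invariant torus. The midpoints of these pairs lie on curves whose slope, for a triaxial body, is an elliptic function. Its critical values give the inertia ratios and the energy.
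2. We prove that a generic unknown sensor determines a non-periodic triaxial tumbling motion under an explicit condition on the viewing angle (Theorem 1). The condition is sharp, apart from one borderline value which we leave undecided (Theorem 2).
3. Under the same assumptions, and for Lipschitz sensors, we obtain a globally convergent observer and predictor from noisy, randomly timed samples (Theorem 3).

Reciprocity was brought into planetary photometry in [12], and it is used to eliminate unknown reflectance in computer vision [13]. The half-turn symmetry which it induces is known as an ambiguity of light-curve attitude estimation [14]. Here, that symmetry is the source of information. Our genericity argument is a dimension count of the kind used in [15], [16].

Sec. II recalls the free rigid body, and sec. III states the problem. Observability is proved in sec. IV, and the observer is given in sec. V. Sec. VI concludes. The supporting lemmas are proved in the Appendix.

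## II. The free rigid body on the SO(3) group

### A. Notations and definitions

For $x\in\mathbb R^3$, $x_\times$ is the matrix of $y\mapsto x\times y$. The identity matrix is $\mathbb I$. The Jacobi functions $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ have modulus $k\in[0,1)$ and quarter period $K$. For $k>0$, $\mathrm{sn}^2$ is an elliptic function with least real period $2K$ and critical values $0,1,k^{-2},\infty$.

A subset of a Banach space is *residual* if its complement is a countable union of nowhere dense sets. *Prevalence* is the translation-invariant notion of "almost every" from [17].

### B. Kinematics and dynamics

Let $R(t)\in SO(3)$ be the attitude, $\omega$ the body angular velocity and $J$ the positive definite inertia. In a *free motion*, the momentum $L=RJ\omega$ is constant. For $L\ne0$, put $\ell=L/|L|$, $W=|L|J^{-1}$ and $m=R^T\ell$. Then
$$\dot R=R\omega_\times,\qquad \omega=Wm,\qquad \dot m=m\times Wm, \tag{1}$$
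and $|m|=1$ and $h=m\cdot Wm$ are conserved.

**Def. 1.** A free motion is *tumbling* if $L\ne0$ and $h$ is not an eigenvalue of $W$. It is *triaxial* if $W$ has three distinct eigenvalues.

The motions which are not tumbling are rest, steady spins and separatrix motions. For each of these, $\omega(t)$ converges as $t\to\infty$.

For a tumbling motion, the classical solution [18, §37] in a suitable right-handed principal frame is
$$m(t)=(a_1\,\mathrm{cn},\ a_2\,\mathrm{sn},\ a_3\,\mathrm{dn})\big(n(t-t_0)\big). \tag{2}$$
Here $0<a_1\le a_2<1$, $a_3=\sqrt{1-a_1^2}$, $k^2=(a_2^2-a_1^2)/a_3^2$, and $n\neq0$ has either sign. With $\kappa=na_1a_2a_3$, the eigenvalues of $W$ are
$$\lambda_1=h+\frac{\kappa}{a_1^2},\qquad \lambda_2=h+\frac{\kappa(1-k^2)}{a_2^2},\qquad \lambda_3=h-\frac{\kappa}{a_3^2}. \tag{3}$$
These relations imply
$$a_2^2-k^2=a_1^2(1-k^2),\quad 1-a_2^2=a_3^2(1-k^2),\quad a_i^2=\frac{h-\lambda_3}{\lambda_i-\lambda_3}\ \ (i=1,2). \tag{4}$$
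The motion is triaxial exactly when $k>0$, and then $\lambda_3,h,\lambda_2,\lambda_1$ is a strictly monotone sequence. The *largest nutation angle* $\theta=\arcsin a_2$ is the largest angle between $m$ and the third principal axis. Tumbling motions depend smoothly on eleven parameters: $a_1,a_2,n,t_0,h$, the principal frame and $R(0)$.

The vector $m$ traces a simple closed curve with period $\tau=4K/|n|$. Hence $R(t+\tau)=e^{\Delta\ell_\times}R(t)$ for a constant $\Delta$. Define
$$X(t,\varphi)=e^{\varphi\ell_\times}R(t),\qquad\text{so that}\qquad X^TdX=(\omega\,dt+m\,d\varphi)_\times. \tag{5}$$
The map $X$ embeds the torus $\mathbb T=\mathbb R^2/\Gamma$ in $SO(3)$, where the lattice $\Gamma$ is generated by $(\tau,-\Delta)$ and $(0,2\pi)$. The motion is the line $\varphi=0$. It is non-periodic exactly when $\Delta/2\pi$ is irrational, and then each of its half-lines is dense in $\mathbb T$.

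The curve $e^{ct\ell_\times}R(t)$ solves (1) with $W+c\mathbb I$ in place of $W$, an observation due to Sylvester. This change adds $c$ to $h$ and $c\tau$ to $\Delta$. In particular, almost every tumbling motion is non-periodic.

A central role is played by the function
$$w(t)=\frac{\dot m\cdot W\dot m}{|\dot m|^2}=h+\frac{\kappa(1-k^2)}{a_2^2-k^2\,\mathrm{sn}^2\big(n(t-t_0)\big)}. \tag{6}$$
The second form follows from (2)–(4), which give $|\dot m|^2=n^2(a_2^2-k^2\mathrm{sn}^2)$ and $\dot m\cdot(W-h\mathbb I)\dot m=n^2\kappa(1-k^2)$. Classically, $w$ is the angular rate of Poinsot's herpolhode. It is positive on $\mathbb R$, and it is constant exactly when $k=0$.

## III. Problem formulation

### A. Measurement space

Fix an inertial unit vector $b$. We consider two groups of rotations about $b$,
$$H=\{e^{\delta b_\times}:\delta\in\mathbb R\}\quad(\textit{monostatic}),\qquad H=\{\mathbb I,e^{\pi b_\times}\}\quad(\textit{bistatic}).$$

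**Def. 2.** A *sensor* is a continuous map $F:SO(3)\to\mathbb R^d$ with $F(GR)=F(R)$ for all $G\in H$. Its *output* along a motion is $y(t)=F(R(t))$.

Thus $F$ is a function on the compact manifold $M=H\backslash SO(3)$. We write $[R]$ for the class of $R$, and $\Pi=[X]:\mathbb R^2\to M$.

A monostatic sensor is any function of the line of sight $R^Tb$ in the body frame. Examples are the brightness at zero phase angle and the range-normalized return of a lidar.

Bistatic sensors describe light curves at non-zero phase angle. Let $e_v,e_s$ be the directions of a distant detector and a distant source, and let $b$ bisect them. The brightness is a function of $(R^Te_v,R^Te_s)$. For unpolarized measurements, Helmholtz reciprocity makes this function symmetric, whatever the shape and the reciprocal reflectance of the body. The half-turn about $b$ exchanges the two arguments.

**Def. 3.** Two motions are *equivalent* if $R'(t)=G_lR(t)G_r$ and $W'=G_r^TWG_r$ for constant $G_l,G_r\in SO(3)$ with $G_lb=\pm b$.

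Equivalent motions have the same inertia ratios, and the same body angular velocity up to the choice of body frame. They cannot be distinguished when the sensor is unknown, since $F'(Y)=F(G_l^TYG_r^T)$ is a sensor with the same output. The problem is to recover the equivalence class from $y$, knowing only $H$.

Let $\beta\in[0,\pi/2]$ be the angle between the lines of $\ell$ and $b$.

**Def. 4.** A motion is *revealing* if it is tumbling and triaxial, and if $\beta>0$ in the monostatic case or $0<\beta<\theta$ in the bistatic case.

### B. Coincidences and generic sensors

A pair of points $x_\pm=(t_\pm,\varphi_\pm)\in\mathbb R^2$ is a *coincidence* of a tumbling motion if $\Pi(x_+)=\Pi(x_-)$. We write
$$(\bar t,\bar\varphi)=\tfrac12(x_++x_-),\quad m_\pm=m(t_\pm),\quad u=\tfrac12(m_++m_-),\quad v=\tfrac12(m_+-m_-),$$
and call $v$ the *chord*. Since $|m_\pm|=1$ and $m_\pm\cdot Wm_\pm=h$,
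$$v\cdot u=0,\qquad v\cdot Wu=0. \tag{7}$$
Lemma 3 fixes a collection of smooth curves of coincidences $x_\pm(s)$, $s\in[0,1]$, on which $v\ne0$ and $d\bar t/ds\neq0$. We call them *standard curves*. Every revealing motion has one.

Some sensors, such as constants, must be excluded. Let $\mathcal A$ be the group of linear maps
$$\Phi(t,\varphi)=(t+\alpha\varphi,\ \gamma\varphi),\qquad \gamma\neq0. \tag{8}$$
A *test pair* is a pair of curves $c_\pm:[0,1]\to M$ of one of two forms:

- **(T1)** $c_+(s)=\Pi(sx)$ and $c_-(s)=\Pi(0)$, where $x\in\mathbb R^2$.
- **(T2)** $c_\pm(s)=\Pi(\Phi x_\pm(s))$, where $\Phi\in\mathcal A$ and $x_\pm$ is a standard curve of any tumbling motion.

In both forms, $\Pi$ belongs to an arbitrary tumbling motion.

**Def. 5.** A sensor is *generic* if, for every test pair, $F\circ c_+\equiv F\circ c_-$ implies that $c_+\equiv c_-$ or that both curves are constant.

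This is a property of the sensor alone. The next statement shows that it is typical, also within the standard convex model of photometry.

**Proposition 1.**

1. Every sensor which is injective on $M$ is generic.
2. Generic scalar sensors are residual and prevalent in $C^r(M)$, for $1\le r<\infty$.
3. Let the phase angle $\psi=\angle(e_v,e_s)$ lie in $[0,\pi)\setminus\{\pi/2\}$, with $\psi=0$ being the monostatic case. Let $\rho$ be smooth, positive and symmetric on $[0,1]^2$. For $g$ in $\mathcal V=\{g\in C^r(S^2):\int g(\eta)\eta\,d\eta=0\}$, put
$$F_g(R)=\int_{S^2}\mu_v\mu_s\,\rho(\mu_v,\mu_s)\,g(\eta)\,d\eta,\qquad \mu_{v,s}=\max(\eta\cdot R^Te_{v,s},0). \tag{9}$$
Then $F_g$ is generic for a residual and prevalent set of $g\in\mathcal V$.

*Proof.* Item 1 is immediate. Items 2 and 3 follow from Lemmas 5 and 6. ∎

By Minkowski's existence theorem, every positive $g\in\mathcal V$ is the area density of a convex body. Eq. (9) is the brightness of that body for the reflectance $\rho$, and constant $\rho$ is Lambert's law.

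Item 1 applies to the setting of [1]. Suppose that a vision system returns $RE(R^Tb)$, with an unknown view-dependent error $E:S^2\to SO(3)$. Then $z\mapsto E(z)^Tz$ is a measured monostatic sensor, and it is injective when $E$ is $C^1$-close to a constant.

## IV. Observability analysis

### A. The midpoint law

**Proposition 2.** Along any smooth curve of coincidences of a tumbling motion,
$$d\bar\varphi+w(\bar t)\,d\bar t=0\qquad\text{wherever } v\neq0. \tag{10}$$

*Proof.* Write $X(x_+)=GX(x_-)$ with $G=e^{\delta b_\times}$, and put $z=X(x_-)^Tb=X(x_+)^Tb$. Then $z\cdot m_\pm=b\cdot\ell$, so $z\cdot v=0$. Differentiation and (5) give
$$Wm_+\,dt_++m_+\,d\varphi_+-Wm_-\,dt_--m_-\,d\varphi_-=z\,d\delta .$$
Substitute $m_\pm=u\pm v$ and take the inner product with $v$. By (7), all terms with $u$ vanish, which leaves
$$(v\cdot Wv)\,d\bar t+|v|^2d\bar\varphi=0.$$
By Lemma 1, $v\cdot Wv=w(\bar t)|v|^2$. ∎

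### B. Rigidity of coincidences

An output identifies the torus only up to a map in $\mathcal A$. We now show that one curve of coincidences removes this freedom and fixes the motion.

**Proposition 3.** Let $R_1,R_2$ be tumbling motions, at least one of which is triaxial. Let $x_\pm(s)$ be a standard curve of $R_1$, and let $\Phi\in\mathcal A$. Suppose that $\Phi x_\pm(s)$ is a curve of coincidences of $R_2$ whose chord is not identically zero. Then $R_1$ and $R_2$ are equivalent.

*Proof.* Restrict to an interval on which both chords are non-zero, and use the midpoint time $t=\bar t$ of $R_1$ as parameter. With $\Phi$ as in (8), the midpoint time of $R_2$ is $z(t)=t+\alpha\bar\varphi(t)$. Applying (10) to both motions gives
$$\dot z=1-\alpha w_1(t),\qquad \gamma w_1(t)=w_2(z(t))\,\dot z .$$
Here $\dot z\neq0$, since otherwise $\gamma w_1=0$ and $\alpha w_1=1$. Therefore
$$w_2(z(t))=\frac{\gamma w_1(t)}{1-\alpha w_1(t)}. \tag{11}$$
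One of $w_1,w_2$ is non-constant, so both are. Hence both motions are triaxial.

*Step 1: $\alpha=0$.* Suppose that $\alpha\ne0$. Continue $z$ and (11) analytically along a complex path which avoids the poles of $w_1$ and then approaches one of them, $t_*$, along a segment. The pole is simple by Lemma 2. Hence $z(t)=c\log(t-t_*)+O(1)$ with $c\neq0$, and $z(t)\to\infty$.

On the other hand, (11) gives $w_2(z(t))\to-\gamma/\alpha$. The preimage of this value under $w_2$ is a finite union of cosets of the period lattice. Surround its points by disjoint discs of equal radius. By periodicity, $w_2$ stays away from $-\gamma/\alpha$ outside these discs. The continuous path $z(t)$ therefore eventually remains in one disc, which is a contradiction.

*Step 2: $\gamma=1$.* Now $w_2=\gamma w_1$. All residues of both functions are $\pm i/2$ by Lemma 2, so $\gamma=\pm1$. Both functions are positive on $\mathbb R$, so $\gamma=1$. Thus $\Phi$ is the identity and $w_1=w_2$.

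*Step 3: equivalence.* By Lemma 2, the two motions have the same $W$ and the same $m(t)$ in suitable right-handed principal frames. They then have the same $\omega(t)$ in these frames. Hence $R_2=G_lR_1G_r$ for constant rotations, with $W_2=G_r^TW_1G_r$ and $\ell_2=G_l\ell_1$. It follows that $X_2=G_lX_1G_r$.

On the standard curve, $G=X_1(x_+)X_1(x_-)^T$ lies in $H$, and $G\ne\mathbb I$ because the chord is non-zero. The same pair is a coincidence of $R_2$, so $G_lGG_l^T\in H$. This rotation has axis $G_lb$, and therefore $G_lb=\pm b$. ∎

### C. Uniqueness of the motion

**Theorem 1** (*Main result*). Let $R$ be a non-periodic revealing motion and $F$ a generic sensor. Let $R'$ be a free motion with any inertia, and let $F'$ be a sensor for the same group $H$, such that
$$F'(R'(t))=F(R(t))\qquad\text{for all } t\ge0 .$$
Then $R'$ is equivalent to $R$ in each of the following cases:

1. The sensors are monostatic.
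2. The sensors are bistatic and $R'$ is revealing.
3. The sensors are bistatic and $F'$ is generic.

In cases 1 and 2, nothing beyond Def. 2 is required of $F'$.

*Proof.* The first part of the proof matches the two tori. The second part transfers a curve of coincidences from one to the other. Put $f=F\circ X$. By (T1) and Lemma 4,
$$f\text{ is non-constant on every segment }[0,x],\quad x\neq0. \tag{12}$$

*Part 1.* Suppose that $R'$ is not tumbling. Then $\omega'(t)$ converges, so $R'(t)^TR'(t+P)\to\mathbb I$ for some $P>0$. Hence $y(t+P)-y(t)\to0$. Every half-line of $R$ is dense in $\mathbb T$, so $f$ is invariant under translation by $(P,0)$. Since $R$ is not periodic, this translation generates an infinite subgroup of $\mathbb T$. Its closure contains a non-trivial one-parameter subgroup, which contradicts (12). Thus $R'$ is tumbling.

Let $Z$ be the closure of $\{((t,0),(t,0)):t\ge0\}$ in $\mathbb T'\times\mathbb T$. It is a subtorus, and $F'(X'(x'))=f(x)$ for $(x',x)\in Z$. Its tangent space $\mathfrak z\subset\mathbb R^2\times\mathbb R^2$ projects onto the second factor, because $R$ is dense in $\mathbb T$. By (12), $\mathfrak z$ contains no vector $(0,x)$ with $x\ne0$. Hence $\mathfrak z$ is the graph of an invertible linear map $\Phi$, and $\Phi$ fixes $(1,0)$. We obtain
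$$F'\circ X'=F\circ X\circ\Phi,\qquad \Phi\in\mathcal A. \tag{13}$$

*Part 2, cases 1 and 2.* We choose a standard curve $x_\pm(s)$ of $R'$ such that
$$2\Phi\big(x_+(s)-x_-(s)\big)\notin\Gamma\quad\text{for some } s. \tag{14}$$
In case 2, any standard curve will do, because $t_+-t_-$ is non-constant on it by Lemma 3. In case 1, we first note that $\beta'>0$. Otherwise $F'\circ X'$ would not depend on $\varphi$, contrary to (12) and (13). Lemma 3 then provides uncountably many values of $t_+(0)-t_-(0)$. Since $\Gamma$ is countable, (14) can be met.

By (13), $F$ agrees on the two curves $\Pi(\Phi x_\pm(s))$, which form a test pair (T2). They are not both constant, since $\bar t$ varies and $\Pi$ has discrete fibres by Lemma 4. As $F$ is generic, $\Phi x_\pm$ is a curve of coincidences of $R$. By (14) and Lemma 4, its chord is not identically zero. Proposition 3 gives the claim.

*Part 2, case 3.* Take a standard curve $x_\pm$ of $R$. On it, $t_+-t_-$ is non-constant, so $2\Phi^{-1}(x_+-x_-)$ does not remain in $\Gamma'$. In the bistatic case, Lemma 4 applies to every tumbling motion, and hence to $R'$. The preceding paragraph now applies with the two systems interchanged, using $\Phi^{-1}$ and the genericity of $F'$. ∎

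The sensor is recovered together with the motion: by continuity, $F'(G_lYG_r)=F(Y)$ for all $Y$ in the closure of the trajectory.

### D. Sharpness of the viewing condition

**Theorem 2.** Let $R$ be a triaxial tumbling motion. Suppose that $\beta=0$, or that the sensors are bistatic and $\beta>\theta$. Then there are triaxial tumbling motions $R'$, with parameters arbitrarily close to those of $R$ but with different inertia ratios, and diffeomorphisms $\Psi$ of $M$, such that
$$\Psi([R'(t)])=[R(t)]\qquad\text{for all } t .$$
Hence $(R,F)$ and $(R',F\circ\Psi)$ have the same output for every sensor $F$. For each such $\Psi$, both sensors are generic for a residual set of $F\in C^r(M)$.

*Proof.* In the monostatic case with $\beta=0$, take $R'(t)=e^{ct\ell_\times}R(t)$ with small $c\neq0$, and let $\Psi$ be the identity.

Consider the bistatic case. If $X(x_+)=e^{\pi b_\times}X(x_-)$, then $|v|=\sin\beta$. The curve $m$ lies in a spherical cap of radius $\theta<\pi/2$, so $|v|\le\sin\theta$. For $\beta>\theta$, the map $\Pi$ therefore embeds $\mathbb R^2/\Gamma$ in $M$. For $\beta=0$, it embeds $\mathbb R^2/(\Gamma+\mathbb Z(0,\pi))$.

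Now vary $a_1$ slightly, with $a_2$ fixed. Adjust $n$ to preserve $\tau$, then $h$ to preserve $\Delta$, and $R(0)$ to preserve $\ell$. The lattice $\Gamma$ does not change, so we obtain a smooth family of embeddings $\Pi'$ of the same torus. The isotopy extension theorem [19, Ch. 8] gives a diffeomorphism with $\Psi\circ\Pi'=\Pi$. By (4),
$$\frac{\lambda_2-\lambda_3}{\lambda_1-\lambda_3}=\frac{a_1^2}{a_2^2},$$
so the inertia ratios have changed.

Finally, $F\mapsto F\circ\Psi$ is a homeomorphism of $C^r(M)$. The last claim follows from Proposition 1. ∎

Theorem 2 concerns the class of all sensors. It does not exclude uniqueness within a smaller model class such as (9). Its proof also shows that a sensor without any symmetry, $H=\{\mathbb I\}$, leaves the inertia ratios of every triaxial tumbling motion undetermined.

## V. Observer design

Fix any mean sampling period $T>0$. The measurements are the pairs $(t_j,y_j)$, where
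$$y_j=F(R(t_j))+\xi_j,\qquad t_j\text{ is uniform on }[(j-1)T,jT]. \tag{15}$$
All $t_j$ and $\xi_j$ are independent. The $\xi_j$ are identically distributed, centered and sub-Gaussian, with known $\sigma^2=\mathbb E|\xi_j|^2$. Some irregularity of the times is needed in the absence of a speed bound, since $R(t)$ and $e^{(2\pi t/T)\ell_\times}R(t)$ agree at all multiples of $T$.

The parameters of revealing motions form an open set. Exhaust it by compact sets $\Theta_1\subset\Theta_2\subset\cdots$. Let $\mathcal L_i$ be the compact set of sensors whose supremum norm and Lipschitz constant are at most $i$. Put
$$Q_N(R',F')=\frac1N\sum_{j=1}^N|y_j-F'(R'(t_j))|^2 .$$
Following Morozov's discrepancy principle, let $i_N$ be the least $i\le N$ such that
$$\min_{\Theta_i\times\mathcal L_i}Q_N\le\sigma^2+N^{-1/4},$$
and let $i_N=N$ if there is none. The observer returns any minimizer $(\hat R_N,\hat F_N)$ over $\Theta_{i_N}\times\mathcal L_{i_N}$. The estimate is itself a free motion, so it serves as an internal model for prediction, as in [1].

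**Theorem 3.** Let $R$ be a non-periodic revealing motion and $F$ a generic Lipschitz sensor, measured according to (15). Almost surely, for every $c>0$,
$$\inf_{\tilde R}\Big(\|\tilde W-W\|+\sup_{0\le t\le cNT}\big(\|\tilde R(t)-R(t)\|+|\tilde\omega(t)-\omega(t)|\big)\Big)\longrightarrow0$$
as $N\to\infty$, where $\tilde R$ ranges over the motions equivalent to $\hat R_N$.

*Proof.* We first show that the output error vanishes in mean square, and then pass to the state. Put $S=NT$. For a tumbling motion, define
$$Y(x)=X(\tau x_1,\,2\pi x_2-\Delta x_1),\qquad \nu=\Big(\frac1\tau,\frac{\Delta}{2\pi\tau}\Big).$$
Then $Y$ is $\mathbb Z^2$-periodic and $R(t)=Y(\nu t)$. With a local choice of $\Delta$, both $Y$ and $\nu$ are smooth in the parameters.

*Part 1.* By the law of the iterated logarithm, $Q_N(R,F)=\sigma^2+o(N^{-1/4})$ almost surely. Choose $i_*$ with $(R,F)\in\mathcal C=\Theta_{i_*}\times\mathcal L_{i_*}$. For large $N$, the estimate lies in $\mathcal C$ and has loss at most $\sigma^2+N^{-1/4}$.

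On $\Theta_{i_*}$, the attitude $R'(t)$ is Lipschitz in the parameters, with constant $O(1+t)$. For each $\varepsilon>0$, the outputs of $\mathcal C$ on $[0,S]$ therefore have a uniform $\varepsilon$-net with $O_\varepsilon(N^{11})$ elements. For each of them,
$$Q_N(R',F')-\sigma^2-\frac1S\int_0^S|F'(R'(t))-y(t)|^2dt \tag{16}$$
is an average of independent, centered, uniformly sub-exponential variables. By Bernstein's inequality, it exceeds $\varepsilon$ in modulus with probability at most $2e^{-c_\varepsilon N}$.

Moving an output to its nearest net element changes (16) by $O\big(\varepsilon(1+N^{-1}\sum|\xi_j|)\big)$. A union bound and the Borel–Cantelli lemma now show that (16) tends to zero uniformly on $\mathcal C$, almost surely. Consequently,
$$\frac1S\int_0^S|\hat F_N(\hat R_N(t))-y(t)|^2dt\to0. \tag{17}$$

*Part 2.* It suffices to prove the claim along a subsequence of any given subsequence. By compactness, we may assume that the estimates converge to some $(R',F')\in\mathcal C$. Then $\hat Y_N\to Y'$ uniformly and $\hat\nu_N\to\nu'$. With $p=F\circ Y$ and $p'=F'\circ Y'$, (17) becomes
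$$\frac1S\int_0^S|p'(\hat\nu_Nt)-p(\nu t)|^2dt\to0. \tag{18}$$

By (12), $p$ has non-zero Fourier coefficients at two linearly independent $j_1,j_2\in\mathbb Z^2$. By (18), for $l=1,2$ the average of $p'(\hat\nu_Nt)e^{-2\pi i\,j_l\cdot\nu t}$ over $[0,S]$ tends to the corresponding coefficient. If $S|j'\cdot\hat\nu_N-j_l\cdot\nu|\to\infty$ for every $j'\in\mathbb Z^2$, approximation of $p'$ by trigonometric polynomials would make this limit zero. So, along a subsequence, there are fixed $j_1',j_2'\in\mathbb Z^2$ with
$$S(j_l'\cdot\hat\nu_N-j_l\cdot\nu)=O(1),\qquad l=1,2 .$$
In particular, $j_l'\cdot\nu'=j_l\cdot\nu$. These two numbers are rationally independent, so $j_1',j_2'$ are linearly independent. Hence $S(\hat\nu_N-\nu')$ is bounded, and we may assume that it tends to some $\zeta\in\mathbb R^2$.

Uniformly on $[0,S]$, we now have $\hat\nu_Nt=\nu't+(t/S)\zeta+o(1)$. Thus (18) gives
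$$\int_0^1\operatorname{Mean}_t\,|p'(\nu't+s\zeta)-p(\nu t)|^2\,ds=0,$$
where Mean is the long-time average. This average is continuous in $s$, and a non-negative continuous quasi-periodic function with zero mean vanishes. Therefore $p'(\nu't+s\zeta)=p(\nu t)$ for all $t$ and all $s\in[0,1]$.

Setting $s=0$, Theorem 1 shows that $R'$ is equivalent to $R$. Setting $t=0$, we see that $p'$ is constant on $[0,\zeta]$, so $\zeta=0$ by (12) and (13). Thus $S(\hat\nu_N-\nu')\to0$, and $\hat R_N-R'\to0$ uniformly on $[0,cS]$. Since also $\hat W_N\to W'$ and $\hat\ell_N\to\ell'$, the velocities $\hat\omega_N=\hat W_N\hat R_N^T\hat\ell_N$ converge in the same sense. ∎

## VI. Conclusion

For a fixed viewing geometry and a generic sensor, neither the inertia nor the measurement map is needed to observe a non-periodic revealing motion up to equivalence. The symmetry of the sensor marks curves on the invariant torus, and the midpoint law converts these curves into the dynamics. For monostatic sensors, this covers almost every free motion. For reciprocal light curves, the threshold is the largest nutation angle.

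The uniqueness result does not cover axisymmetric Targets, periodic or separatrix motions, the borderline $\beta=\theta$, or a moving line of sight. Translation is not estimated. The observer requires a global non-convex minimization, and we have not proved a convergence rate or tested it numerically. An efficient recursive implementation is left for future work.

## Appendix: Useful properties and lemmas

**Lemma 1** (*Chord identity*). For a tumbling motion and any times $t_\pm$, $\ v\cdot Wv=w(\bar t)\,|v|^2$.

*Proof.* Fix $\bar t$ and put $t_\pm=\bar t\pm r$. By (1),
$$\partial_rv=\tfrac12(\dot m_++\dot m_-)=u\times Wu+v\times Wv .$$
For small $r>0$ we have $v\ne0$, and (7) shows that $u\times Wu$ is a multiple of $v$. The gradient of the quotient $v\cdot Wv/|v|^2$ is orthogonal to $v$ and to $v\times Wv$. Hence the quotient does not depend on $r$. As $r\to0$, $v/r\to\dot m(\bar t)$, so its value is $w(\bar t)$. The identity extends to all $r$ by analyticity. ∎

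**Lemma 2.** For a triaxial tumbling motion, $w$ is a non-constant elliptic function whose poles are simple, with residues $\pm i/2$. Its critical values are $\lambda_1,\lambda_2,\lambda_3,h$. It determines $W$ and $m(t)$ up to the choice of a right-handed body frame.

*Proof.* By (6), $w$ is a Möbius function of $\mathrm{sn}^2$. At a pole, $\mathrm{sn}^2=a_2^2/k^2$. Then (4) gives $\mathrm{cn}^2=-a_1^2(1-k^2)/k^2$ and $\mathrm{dn}^2=a_3^2(1-k^2)$. The derivative of the denominator in (6) is therefore
$$-2nk^2\,\mathrm{sn}\,\mathrm{cn}\,\mathrm{dn}=\pm2i\kappa(1-k^2),$$
which proves the first claim.

By (3) and (4), the critical values $0,1,k^{-2},\infty$ of $\mathrm{sn}^2$ are mapped to $\lambda_2,\lambda_1,\lambda_3,h$. The range of $w$ on $\mathbb R$ has endpoints $\lambda_1,\lambda_2$. Since $\lambda_3,h,\lambda_2,\lambda_1$ is monotone, this identifies each of the four values. Eqs. (4) and (3) then give $a_1,a_2,a_3,k$ and $n$. Finally, (6) gives $nt_0$ modulo $2K$. A shift by $2K$ reverses the first two components of $m$, which amounts to a half-turn of the principal frame. ∎

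**Lemma 3** (*Standard curves*). For every tumbling motion and every $G\in H$ with $0<|\ell-G\ell|<2a_2$, there is a smooth curve with
$$X(x_+(s))=GX(x_-(s)),\qquad v\ne0,\qquad d\bar t/ds\ne0\qquad(0\le s\le1).$$
These curves can be taken from countably many families, each depending smoothly on the motion and on $G$ in a compact coordinate box. Moreover:

1. For a triaxial motion, $t_+-t_-$ is non-constant on each curve.
2. Every revealing motion has such a curve.
3. In the monostatic case with $\beta>0$, the difference $t_+(0)-t_-(0)$ takes uncountably many values as $G$ varies.

*Proof.* Put $t_\pm=\bar t\pm r$. At $\bar t=t_0$, (2) gives $|v|=a_2|\mathrm{sn}(nr)|$. Hence the equation $2|v|=|\ell-G\ell|$ has a unique solution $r_0\in(0,\tau/4)$, and $\partial_r|v|\ne0$ there. The implicit function theorem gives a smooth solution $r(\bar t)$ near $t_0$.

The unit vectors $m_\pm$ are linearly independent, and their distance equals that of $G^T\ell$ and $\ell$. So there is a unique rotation $U$ with $Um_-=\ell$ and $Um_+=G^T\ell$. Since $U^T\ell=m_-$ and $(GU)^T\ell=m_+$, we have $U=X(t_-,\varphi_-)$ and $GU=X(t_+,\varphi_+)$ for smooth $\varphi_\pm$. Set $\bar t=t_0+\varepsilon s$ with $\varepsilon>0$ small.

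With $\varepsilon$ fixed, this construction is smooth in the motion and in $G$ on a neighbourhood of each parameter value. This includes $k=0$, because the Jacobi functions are analytic in $k^2$. Countably many compact boxes cover all parameters, and we fix such a cover.

For item 1, suppose that $r\equiv r_0$. By analyticity, $|v|$ at $r=r_0$ is then independent of $\bar t\in\mathbb R$. But at $n(\bar t-t_0)=K$,
$$|v|=\frac{a_1\sqrt{1-k^2}\,|\mathrm{sn}(nr_0)|}{\mathrm{dn}(nr_0)}\le a_1|\mathrm{sn}(nr_0)|<a_2|\mathrm{sn}(nr_0)|,$$
which is a contradiction. Items 2 and 3 follow from $|\ell-e^{\delta b_\times}\ell|=2\sin\beta\,|\sin(\delta/2)|$. ∎

**Lemma 4.** Consider any tumbling motion in the bistatic case, or a revealing motion in the monostatic case. Then $\Pi$ has discrete fibres, and every coincidence with $v=0$ satisfies $2(x_+-x_-)\in\Gamma$.

*Proof.* In the bistatic case, $\Pi$ is an immersion. In the monostatic case, $X(t,\varphi)^Tb=z$ implies $z\cdot m(t)=b\cdot\ell$. For $k>0$, the functions $1,\mathrm{sn},\mathrm{cn},\mathrm{dn}$ are linearly independent, so this analytic equation has a discrete set of solutions $t$. Each of them determines $\varphi$ modulo $2\pi$, because $\beta>0$.

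If $X(x_+)=GX(x_-)$ with $G\in H$ and $v=0$, then $G\ell=\ell$. For $\beta>0$ this forces $G=\mathbb I$. In the bistatic case with $\beta=0$, $G$ is $\mathbb I$ or $e^{\pi\ell_\times}$. In all cases, $x_+-x_-\in\Gamma+\mathbb Z(0,\pi)$. ∎

Let $g\mapsto F_g$ be a bounded linear map from a separable Banach space $\mathcal V$ into the scalar Lipschitz sensors. A pair of distinct points $c,c'\in M$ defines the functional $g\mapsto F_g(c)-F_g(c')$. We call $\mathcal V$ *rich* if the functionals of every infinite set of such pairs span an infinite-dimensional space.

**Lemma 5.** If $\mathcal V$ is rich, then $F_g$ is generic for a residual and prevalent set of $g$.

*Proof.* The test pairs form countably many families $c_\pm(\chi,s)$, each Lipschitz in a parameter $\chi$ from a compact subset of $\mathbb R^{25}$. Indeed, two motions, $G$ and $\Phi$ have at most $11+11+1+2$ parameters. Fix one family. For rational $s_1,\dots,s_{26}\in[0,1]$, define
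$$\Lambda_\chi g=\big(F_g(c_+(\chi,s_i))-F_g(c_-(\chi,s_i))\big)_{i=1}^{26}.$$

Suppose that the curves of a test pair are neither identical nor both constant. By connectedness, $(c_+,c_-)$ takes infinitely many values off the diagonal. By richness and continuity, $\Lambda_\chi$ is then onto for some rational choice of the $s_i$.

For fixed $s_i$, the set of $\chi$ at which $\Lambda_\chi$ is onto is relatively open. It is a countable union of compact sets $P$, on each of which $\Lambda_\chi$ is invertible on one fixed 26-dimensional subspace $\mathcal V_0$. So every $g$ with non-generic $F_g$ lies in one of countably many closed sets
$$B=\{g:\Lambda_\chi g=0\text{ for some }\chi\in P\}.$$
The intersection of $B$ with a coset $g_0+\mathcal V_0$ is the image of $P$ under the Lipschitz map
$$\chi\mapsto g_0-(\Lambda_\chi|_{\mathcal V_0})^{-1}\Lambda_\chi g_0 .$$
It therefore has 26-dimensional measure zero. Hence $B$ is nowhere dense and has a prevalent complement. Countable intersections of prevalent sets are prevalent [17], and the claim follows. ∎

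**Lemma 6.** The spaces in items 2 and 3 of Proposition 1 are rich.

*Proof.* For $C^r(M)$, this holds because evaluations at distinct points are linearly independent.

In (9), a point $c\in M$ is an unordered pair $\{p,q\}=\{R^Te_v,R^Te_s\}$, and $F_g(c)=\int P_c\,g$. The kernel $P_c$ is Lipschitz in $c$, and it is smooth off the great circles $p^\perp$ and $q^\perp$.

Consider a set of pairs $c\ne c'$ whose functionals span a finite-dimensional space. A continuous function which annihilates $\mathcal V$ is linear. Hence all the differences $P_c-P_{c'}$ are smooth outside one finite union $\Sigma$ of great circles. We show that $p$ has finitely many possible values. By symmetry, the same then holds for $q,p',q'$, and the set of pairs is finite.

Let $\psi=0$, so that $p=q$. The second normal derivative of $P_c$ jumps across $p^\perp$. If $p'\ne-p$, then $P_{c'}$ is smooth at all but two points of that circle. If $p'=-p$, the two jumps add in $P_c-P_{c'}$. In both cases, $p^\perp\subset\Sigma$.

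Let $\psi>0$. The kernel $P_c$ is non-smooth on the half of $p^\perp$ where $\eta\cdot q>0$, and smooth on the half where $\eta\cdot q<0$. The same holds with $p$ and $q$ exchanged. Suppose that $p^\perp\not\subset\Sigma$. Then $P_{c'}$ must be singular on the same half of $p^\perp$. After relabelling, $p'=\pm p$, and the projections of $q$ and $q'$ onto the plane orthogonal to $p$ have the same direction. Both projections have length $\sin\psi$, so they are equal. Since $c\neq c'$, this forces
$$p'=-p,\qquad q-q'=2\cos\psi\;p .$$
As $\cos\psi\neq0$ and $\sin\psi\ne0$, the circles $p^\perp,q^\perp,q'^\perp$ are distinct. The singularities on $q^\perp$ and $q'^\perp$ cannot cancel, so both circles lie in $\Sigma$. Hence $p=(q-q')/(2\cos\psi)$ again has finitely many possible values. ∎
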